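# Degree Cannot Replace Margin in Robust Halfspace Learning: Tight Laws for Certificates and for Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn a halfspace over a log-concave mixture to error $\varepsilon$, under a constant rate of malicious noise, assume a margin $\gamma$ of order $\sigma\log(1/\varepsilon)$, where $\sigma$ is the scale of the components. Shen (2025) conjectured that the logarithm can be dropped. Li (2026) showed that learners relying on moment certificates need either degree $\Omega(\log(1/\varepsilon))$ or a margin that grows with $1/\varepsilon$. We strengthen this tradeoff to two tight laws.

- For certificates, bands of half-width $\theta$ standard deviations require degree $\Theta(\log^2(1/\varepsilon)/\theta)$ in the worst case over log-concave laws.
- For learners, no degree suffices. For a fixed number $K\ge2$ of components and a fixed noise rate $0<\eta<1/(K+1)$, the best error of any algorithm is $\Theta(e^{-2\gamma/\sigma})$. If the output must be a halfspace and $K\ge4$, the constant $2$ becomes exactly $k/(k-1)$, where $k=\min\{K,d\}$ and $d$ is the dimension.

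Both optimal errors are attained in polynomial time using second moments only. In particular, Shen's conjecture is false.

## 1 Introduction

We study how accurately a halfspace can be learned when an adversary supplies an $\eta$-fraction of the examples. Without assumptions on the clean data, error of order $\eta$ is unavoidable (Kearns and Li, 1993). Much smaller error is possible if the data come from a mixture of a few log-concave components, each with covariance at most $\sigma^2I$, separated with margin $\gamma$.

Talwar (2020) analyzed the hinge loss in this setting through the mass of bands, or *pancakes*, around projected points. Shen (2025) added outlier reweighting and obtained error $\varepsilon$ at a constant noise rate whenever $\gamma\ge16\sigma\log(2/\varepsilon)$, with $\sigma=1/\sqrt d$. Shen conjectured that localization would reduce this requirement to $\gamma=\Omega(\sigma)$.

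The margin–degree tradeoff of Li (2026, Theorem 4.1) gives partial evidence against the conjecture. It concerns learners that certify the mass of bands from moments. Such a learner needs degree $\Omega(\log(1/\varepsilon))$ or margin $\Omega(\sigma\sqrt{\log(1/\varepsilon)})$, and the square root disappears for exponential tails. This leaves three questions. Is logarithmic degree enough for the certificates? Can higher degree, or iteration, replace the margin? If not, how much margin is needed? We answer all three.

**The margin–degree law.** Suppose that bands of half-width $\theta$ standard deviations must be certified around all but an $\varepsilon$-fraction of a log-concave law. In the hinge analysis, $\theta$ is proportional to the margin. Theorem 3.1 shows that the worst-case degree satisfies
$$\text{degree}\times\theta=\Theta(\log^2(1/\varepsilon))$$
for every $\theta$ between an absolute constant and $\frac16\ln(1/\varepsilon)$. At constant width, this squares Li's lower bound and matches it from above.

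**The margin–accuracy law.** Theorem 4.1 removes the restriction to certificate methods. For fixed $K$ and $\eta$, the margin necessary and sufficient for error $\varepsilon$ is
$$\gamma=\tfrac12\,\sigma\ln(1/\varepsilon)+O(\sigma).$$
Necessity holds with unlimited samples and computation, already for two components in the plane.

**The price of a halfspace.** The optimal rule is a nearest-prototype classifier. Theorem 4.3 shows that a learner which must return a halfspace needs, and can work with, margin
$$\gamma=\Big(1-\frac1{\min\{K,d\}}\Big)\sigma\ln(1/\varepsilon)+O(\sigma).$$

**Contributions.** The table compares these results with earlier bounds. Here $\Lambda=\ln(1/\varepsilon)$.

| Quantity | Earlier work | This paper |
|---|---|---|
| Certificate degree | $\Omega(\Lambda)$ at constant width (Li) | $\Theta(\Lambda^2/\theta)$ |
| Necessary margin | $\Omega(\sigma\Lambda)$, only for certificate learners of degree $o(\Lambda)$ (Li) | $\frac12\sigma\Lambda-O(\sigma)$, for all learners |
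| Sufficient margin | $16\sigma\Lambda+O(\sigma)$ (Shen); $O(\sigma\Lambda)$ (Adhikari and Zeng) | $\frac12\sigma\Lambda+O(\sigma)$ |
| Margin for halfspace output | the same bounds | $(1-1/\min\{K,d\})\sigma\Lambda+O(\sigma)$ |

### 1.1 Technical overview

**(a) A steep tail opposite a heavy one.** Li's bound comes from bands far from the mean. Our hard law has density proportional to $e^{u}$ on the left and $e^{-Mu}$ on the right. The left tail limits the growth of a degree-$m$ polynomial on the right to $e^{O(\sqrt{mu})}$. Overcoming the decay at $u=\theta$ therefore takes degree $M^2\theta$, and $M$ can be of order $\Lambda/\theta$. For the upper bound, a truncated Laguerre series cancels the local slope of an arbitrary log-concave density.

**(b) Crossing tails.** We let the exponential tails of a positive and a negative component cross. Truncating either tail restores the margin, and the adversary can hide which one was truncated. The crossing lies $2\gamma$ beyond the truncation point, so it has mass about $\eta e^{-2\gamma/\sigma}$ and no learner can determine its label.

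**(c) Mistakes lie in distant convex sets.** A convex set at distance $s$ from a component's mean has mass at most $e^{1-s/\sigma}$, in any dimension. Once the means are known to within $O(\sigma)$, the mistakes of the nearest-prototype rule lie in a few convex sets at distance $2\gamma-O(\sigma)$. A separation lemma gives the best distance that a halfspace can guarantee.

**Scope.** Like Li's theorem, the certificate law concerns one projection. The constants in the learning laws depend on $K$ and $\eta$, and the lower bounds need room for the component means, as quantified in the statements. As $\eta\to0$, we determine the margin only to within a factor of two (Proposition 4.4).

### 1.2 Related work

The closest works are Li (2026) and Shen (2025). Adhikari and Zeng (2026) extend the upper bound to several classes and to nasty noise.

Our estimate of the means follows the scheme of Diakonikolas, Kane, Lee and Pittas (2023), also used by Adhikari and Zeng: list-decode, prune with a convex program, and form a Voronoi partition. What we add is its sharp analysis under a margin. Jana, Yang and Kulkarni (2023) obtain optimal mislabeling rates in the related problem of robust sub-Gaussian clustering. Our learning lower bounds use the indistinguishability method of Kearns and Li (1993).

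On the polynomial side, Levin and Lubinsky (2001) treat regular exponential weights, with constants depending on the weight. We need uniformity over all log-concave weights. Multiplying a square by a quadratic to locate mass is a classical device from the theory of orthogonal polynomials. Bizeul and Klartag (2025) study the contrast between approximation under one-sided and two-sided exponential weights.

## 2 Preliminaries

**Distributional assumptions.** An *instance* $P$ is a uniform mixture of $K$ log-concave densities on $\mathbb R^d$, with $d\ge2$. Component $j$ has label $y_j\in\{\pm1\}$, mean $\mu_j$ with $\|\mu_j\|\le r$, and covariance at most $\sigma^2I$. Some unit vector $w^\star$ satisfies $y\,w^\star\cdot x\ge\gamma$ almost surely. This is the class studied by Li and Shen: a component has convex support, so the margin forces it to carry a single label. We write $\operatorname{err}_P(h)=P[h(x)\ne y]$.

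**Malicious noise.** Independently with probability $\eta$, each example is replaced by an arbitrary labeled point. The adversary knows the learner and the entire sample. Remark 4.5 covers an adversary that also chooses which examples to replace.

**Definition 2.1 (Optimal error).** Let $\mathrm{opt}$ be the infimum of the $\varepsilon$ with the following property. For every $\delta>0$, some learner with a finite sample size has error at most $\varepsilon$ with probability at least $1-\delta$, for every instance and adversary. The learner knows the parameters of the class and may output any classifier. Define $\mathrm{opt}_{\rm hs}$ in the same way for outputs $x\mapsto\operatorname{sign}(\hat w\cdot x)$ with $\hat w\neq0$.

**Definition 2.2 (Certificate degree).** A *certificate* for a band $B\subset\mathbb R$ under a law $\mu$ is a polynomial $p\le\mathbf 1_B$ with $\int p\,d\mu>0$. Let $\mathsf D(\varepsilon,\theta)$ be the least $m$ with the following property. For every log-concave density $\mu$ on $\mathbb R$, with standard deviation $s$, the band $[c-\theta s,c+\theta s]$ has a certificate of degree at most $m$ for all $c$ outside a set of $\mu$-mass at most $\varepsilon$.

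These are Li's certificates, except that any positive certified mass is accepted. This only strengthens a lower bound.

### 2.1 Auxiliary results

**Fact 2.3** (Lovász and Vempala, 2007, §5). A real log-concave variable $U$ with mean $0$, variance $1$ and density $f$ satisfies
$$\Pr[|U|\ge s]\le e^{1-s},\qquad \Pr[U\le0]\ge1/e,\qquad f\le1,\qquad f(0)\ge1/8.$$
Its distribution function is log-concave.

Projecting onto the direction of the nearest point of a convex set $A$ gives, for every component,
$$\Pr[x\in A]\le\exp\big(1-\operatorname{dist}(\mu_j,A)/\sigma\big).\tag{2.1}$$

**Fact 2.4** (Szegő, 1939, §§5.1, 7.21). The Laguerre polynomials $L_j(x)=\sum_i\binom ji(-x)^i/i!$ are orthonormal for the weight $e^{-x}$ on $[0,\infty)$, where they satisfy $|L_j(x)|\le e^{x/2}$. For $0\le\rho<1$ and real $x$,
$$(1-\rho)\sum_{j\ge0}\rho^jL_j(-x)=e^{x\rho/(1-\rho)}.\tag{2.2}$$

**Fact 2.5** (Diakonikolas, Kane and Kongsgaard, 2020, §3.1). Given $n$ points in $\mathbb R^d$ and $\alpha\in(0,1/2)$, a polynomial-time spectral algorithm returns $O(\alpha^{-2})$ vectors. If a subset of at least $\alpha n$ points has empirical covariance at most $I$, then some returned vector is within $O(\alpha^{-1/2}\log(1/\alpha))$ of its mean.

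## 3 The margin–degree law for certificates

**Theorem 3.1 (Margin–degree law).** There are absolute constants $\theta_0,C$ such that, whenever $\theta_0\le\theta\le\frac16\ln(1/\varepsilon)$,
$$\frac{\ln^2(1/\varepsilon)}{1152\,\theta}\ \le\ \mathsf D(\varepsilon,\theta)\ \le\ \frac{C\ln^2(1/\varepsilon)}{\theta}.$$
The lower bound also holds for $1\le\theta\le\frac16\ln(1/\varepsilon)$ when $\varepsilon\le e^{-24}$. The certificates in the upper bound prove mass at least $\varepsilon^6$.

*Proof sketch.* For the lower bound, expand a proposed certificate in Laguerre polynomials along the heavy tail. For the upper bound, find a point in the band where the log-density has slope of size $\beta=O(\Lambda/\theta)$. An exponential tilt makes that point a mode, and a fixed bump function then concentrates the mass near it. Approximating the tilt costs degree $O((1+\beta)\Lambda)$, and approximating the bump costs $O(\Lambda)$. See Appendices A.1 and A.2. ∎

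**Remark 3.2 (The certified mass and the range of widths).** Bands in the hard example have true mass at most $\varepsilon^{1/6}$, so a power of $\varepsilon$ is the most that can be certified. Once $\theta\ge\ln(1/\varepsilon)+2$, the quadratic $1-(u-c)^2/(\theta s)^2$ suffices, by Fact 2.3.

## 4 Barriers for all learners and matching algorithms

We now turn from certificates to the learning problem itself. Full proofs are in Appendix A.

### 4.1 The margin–accuracy law

**Theorem 4.1 (Margin–accuracy law).** Fix $K\ge2$ and $0<\eta<1/(K+1)$.

1. If $r\ge\sqrt2\gamma+\sigma(1+\ln(1/\eta))$, then for every learner and every sample size, some instance and adversary force error at least $\frac{\eta}{11}e^{-2\gamma/\sigma}$ with probability at least $1/2$.
2. For every $r$, Algorithm 1 has error at most $C_{K,\eta}\,e^{-2\gamma/\sigma}$ with probability at least $1-\delta$. It uses $O_{K,\eta}(d\log^3(d/\delta))$ examples and polynomial time.

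Under the condition on $r$, therefore, $\mathrm{opt}=\Theta_{K,\eta}(e^{-2\gamma/\sigma})$, uniformly in $d$.

**Algorithm 1 (Nearest prototype).** Scale so that $\sigma=1$. The constants $\alpha,R,\Delta_0$ depend only on $K$ and $\eta$, and are set in Appendix A.5.

1. **List.** Apply Fact 2.5 to the points $\sqrt{\alpha/2}\,x_i$ and scale the output back.
2. **Test.** For each candidate $\hat\mu$ and label $y$, accept $(\hat\mu,y)$ if there are weights $q_i\in[0,1]$, supported on examples labeled $y$, with
$$\sum_iq_i=\alpha n,\qquad \sum_iq_i(x_i-\hat\mu)(x_i-\hat\mu)^\top\preceq(R+2)^2nI.$$
3. **Thin.** For each label, keep a maximal set of accepted candidates with pairwise distances greater than $2\Delta_0$. Call these the *prototypes*.
4. **Predict** the label of the nearest prototype.

*Proof sketch.* The crossing tails give two instances with the same corrupted law and opposite labels on a common square. For the upper bound, a prototype with the wrong label is at distance at least $2\gamma-O(1)$ from every clean point. A misclassified point is at least as far from its own prototype, so (2.1) applies. ∎

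**Remark 4.2 (Shen's conjecture).** The parameters $K=2$, $\eta=2^{-32}$, $\sigma=1/\sqrt d$ and $r=2\gamma$ lie within Shen's setting. For any $C\ge40$ and $\gamma=C/\sqrt d$, part 1 forces error at least $2^{-36}e^{-2C}$. Hence no margin $C/\sqrt d$ works for all $\varepsilon$.

### 4.2 The price of a halfspace

**Theorem 4.3 (Optimal error of halfspaces).** Fix $K\ge4$ and $0<\eta<1/(K+1)$. Put $k=\min\{K,d\}$ and $\kappa=k/(k-1)$.

1. If $r\ge\sigma\big(3(\gamma/\sigma+3)^{3/2}+\ln(1/\eta)\big)$, then for every learner that outputs a halfspace and every sample size, some instance and adversary force error at least $e^{-7}\frac\eta k\,e^{-\kappa\gamma/\sigma}$ with probability at least $1/k$.
2. For every $r$, a halfspace of error at most $C_{K,\eta}\,e^{-\kappa\gamma/\sigma}$ can be found with probability at least $1-\delta$, using $O_{K,\eta}(d\log^3(d/\delta))$ examples and polynomial time.

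Under the condition on $r$, therefore, $\mathrm{opt}_{\rm hs}=\Theta_{K,\eta}(e^{-\kappa\gamma/\sigma})$.

*Proof sketch.* For the lower bound, aim $k$ tails at the vertices of a simplex centered at the origin. Every halfspace misses a vertex, and the adversary hides which tail is real. For the upper bound, apply Lemma 4.7 to the prototypes. ∎

### 4.3 Small noise rates

The factor $\eta$ in Theorem 4.1 also appears in an upper bound with absolute constants. We make no efficiency claim for it.

**Proposition 4.4.** If $0<\eta\le1/(6K)$, then $\mathrm{opt}\le\mathrm{opt}_{\rm hs}\le15\,\eta\,e^{-\gamma/\sigma}$.

In this range, with $K\ge2$ and unrestricted means, the margin needed for error $\varepsilon<\eta/11$ thus lies between $\frac\sigma2\ln\frac{\eta}{11\varepsilon}$ and $\sigma\ln\frac{15\eta}{\varepsilon}$.

**Remark 4.5 (The fixed-fraction model).** Suppose the adversary may replace any $\eta n$ examples of its choice. The laws for $\mathrm{opt}$ and $\mathrm{opt}_{\rm hs}$ then hold for $0<\eta<1/(2K)$, with $\eta/(2K)$ in place of $\eta$ in the conditions on $r$. For the lower bounds, the adversary simulates malicious noise of rate $\eta/(2K)$. By Markov's inequality, it exceeds its budget with probability at most $1/(2K)$, which is less than both $1/2$ and $1/k$. The upper bounds use only Lemma 4.6, whose proof covers this model.

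### 4.4 Supporting lemmas

**Lemma 4.6 (Prototypes).** Let $\sigma=1$. There is $\Delta=\Delta(K,\eta)$ such that, with the sample size of Theorem 4.1 and probability at least $1-\delta$:

- there are at most $K$ prototypes;
- every component mean is within $\Delta$ of a prototype with the same label;
- every prototype is within $\Delta$ of a component mean with the same label.

**Lemma 4.7 (Separation).** Let $K\ge4$, $z_1,\dots,z_K\in\mathbb R^d$, $\gamma'>0$ and $0\le\ell<\kappa\gamma'$. Suppose that
$$W=\{w:\|w\|\le1,\ w\cdot z_i\ge\gamma'\text{ for all }i\}$$
is nonempty, and put
$$A_i=\{x:\|x-z_i\|\le\ell,\ w\cdot x\ge\gamma'\text{ for some }w\in W\}.$$
Then some $\hat w\in\operatorname{span}\{z_i\}$ satisfies $\hat w\cdot x>0$ on $\bigcup_iA_i$.

## 5 Discussion

### 5.1 Context and comparisons

**Paying in degree.** Li (2026, Appendix G.1) proposes to hold the margin at $\Theta(1/\sqrt d)$ and reach error $\varepsilon$ with degree $\Theta(\log(1/\varepsilon))$. Theorem 4.1 rules this out at any fixed noise rate. Under its hypotheses, error $\varepsilon$ requires $\eta\le11\varepsilon e^{2\gamma/\sigma}$, whatever the degree. It also answers Li's question about iterative localization (§5.2 there): iteration cannot remove the logarithm.

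**The earlier floor.** Li's error floor $\eta/(2(1-\eta))$ uses $K\ge(1-\eta)/\eta$ components, and Li shows that this many are necessary when two instances share a marginal. Our instances have different marginals. They cover the complementary range $\eta<1/(K+1)$.

### 5.2 Open problems

- **Vanishing noise.** Is $\mathrm{opt}=O(\eta e^{-2\gamma/\sigma})$ uniformly in $d$ as $\eta\to0$? Our upper bounds give either the factor $\eta$ or the exponent $2$.
- **The remaining halfspace exponents.** Theorem 4.3 does not treat $K\le3$, and its lower bound does not cover $r=O(\gamma)$ as $\gamma/\sigma\to\infty$.

### 5.3 Conclusion

For band certificates, degree and width trade against each other with product $\log^2(1/\varepsilon)$. For learning at a fixed noise rate, the margin determines the achievable error, and second moments attain it up to a constant factor.

## Appendix A. Deferred proofs

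We write $\Lambda=\ln(1/\varepsilon)$. From Appendix A.3 on, we scale so that $\sigma=1$.

### A.1 The degree lower bound (Theorem 3.1)

Assume $\Lambda\ge24$ and $1\le\theta\le\Lambda/6$, and put $M=\Lambda/(6\theta)\ge1$. Let $\mu$ have density proportional to $e^u$ for $u\le0$ and to $e^{-Mu}$ for $u\ge0$. It is log-concave, with variance $s^2=1+M^{-2}\le2$.

The centers $c\ge3\theta$ have mass $e^{-\Lambda/2}/(M+1)>\varepsilon$, and their bands lie in $(\theta,\infty)$. It therefore suffices to show that $\int p\,d\mu\le0$ for every polynomial $p$ that is nonpositive on $(-\infty,\theta]$ and has degree
$$m\le M^2\theta/32=\Lambda^2/(1152\,\theta).$$

Put $I=\int_{-\infty}^0|p(u)|e^u\,du$ and expand $p(u)=\sum_{j\le m}a_jL_j(-2u)$. By Fact 2.4,
$$|a_j|=\Big|\int_0^\infty p(-x/2)L_j(x)e^{-x}dx\Big|\le2I.$$
For $x\ge0$ we have $0\le L_j(-x)\le\sum_i(jx)^i/(i!)^2\le e^{2\sqrt{jx}}$. For $u\ge\theta$, the bound on $m$ gives $2\sqrt{2mu}\le Mu/2$. Hence $|p(u)|\le2(m+1)Ie^{Mu/2}$ there, and
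$$\int_\theta^\infty|p(u)|e^{-Mu}du\le\frac{4(m+1)}Me^{-M\theta/2}I\le\Big(\frac\Lambda{48}+4\Big)e^{-\Lambda/12}I\le I.$$
The negative half-line contributes $-I$ to the unnormalized integral of $p$, and $[0,\theta]$ contributes at most $0$. Thus $\int p\,d\mu\le0$. ∎

### A.2 The degree upper bound (Theorem 3.1)

Let $U\sim\mu$ have mean $0$, variance $1$ and density $f=e^{-V}$. Since $\Lambda\ge\theta\ge\theta_0$, we may assume that $\varepsilon$ is smaller than any given absolute constant. Throughout, $C$ denotes an absolute constant.

By Fact 2.3, the centers with $|c|>\Lambda+2$ or $f(c)<\varepsilon^2$ have mass at most $\varepsilon/e+2(\Lambda+2)\varepsilon^2\le\varepsilon$. Fix any other center $c$. If $|c|\le\theta-1$, then $1-(u-c)^2/\theta^2$ certifies mass at least $1/\theta$. By symmetry, assume from now on that $c>\theta-1$.

*Step 1 (the local slope).* Put $a=c-\theta/2$, so that $a\ge17$ for $\theta_0\ge36$. Let $\beta$ be a subgradient of $V$ at $a$.

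Every subgradient of $V$ at a point $u\ge16$ exceeds $1/16$. Otherwise, convexity would give $f(x)\ge e^{-x/16}/8$ on $[0,16]$, and this integrates to more than $1$. So $f$ decreases on $[a-1,c]$. Moreover $\beta\theta/2\le V(c)-V(a)\le2\Lambda$, because $f\le1$. Thus
$$1/16<\beta\le4\Lambda/\theta,\qquad f(a)\ge\varepsilon^2.$$
Let $\nu$ be the law of $U-a$. By Fact 2.3 and $a\le\Lambda+2$,
$$\int e^{|v|/2}d\nu\le C\varepsilon^{-1/2}.\tag{A.1}$$

*Step 2 (a non-polynomial certificate).* Put $\omega=2^{-10}$ and
$$\phi(v)=\Big(\frac{\sin\omega v}{\omega v}\Big)^2,\qquad h^2=\frac{2\int v^2\phi^2\,dv}{\int\phi^2\,dv},\qquad\chi(v)=1-\frac{v^2}{h^2}.$$
The number $h>0$ is an absolute constant. We take $\theta_0\ge2h$, so that $\beta h\le2\Lambda$.

The function $g(v)=e^{\beta v}f(a+v)/f(a)$ is log-concave, with maximum $1$ at $v=0$. On each half-line, $g$ is nonincreasing in $|v|$ while $v^2$ increases. Chebyshev's association inequality for the even weight $\phi^2$, applied on each half-line, gives $\int v^2\phi^2g\le\frac{h^2}2\int\phi^2g$. On $[-1,0]$ we have $g(v)\ge e^{\beta v}$ and $\phi^2\ge1/2$. Therefore
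$$\int\chi\phi^2e^{\beta v}d\nu\ge\frac{f(a)}2\int\phi^2g\,dv\ge\frac{\varepsilon^2}{4(1+\beta)}\ge3\varepsilon^3.\tag{A.2}$$

*Step 3 (replacing the exponential).* Put $b=2\beta$, $\rho=b/(1+b)$ and $J=\lceil20(1+b)\Lambda\rceil$, so that $\rho^J\le\varepsilon^{20}$. Define
$$E(v)=(1-\rho)\sum_{j<J}\rho^jL_j(-v/4).$$
By (2.2), the full series equals $e^{\beta v/2}$. We need four estimates.

1. For $v\le0$, Fact 2.4 gives $|E(v)|\le e^{|v|/8}$ and $|E(v)-e^{\beta v/2}|\le\varepsilon^{20}e^{|v|/8}$.
2. For $v\ge0$, all terms are positive, so $0\le E(v)\le e^{\beta v/2}$.
3. For $0\le v\le h$, use $\rho^j\le\rho^{J/2}\rho^{j/2}$ for $j\ge J$, and apply (2.2) at $\sqrt\rho$. Since $1/(1-\sqrt\rho)\le2(1+b)$ and $(1+b)h/2\le3\Lambda$,
$$e^{\beta v/2}-E(v)\le2\rho^{J/2}e^{(1+b)h/2}\le\varepsilon^6.$$
4. For $v\ge0$, compare with (2.2) at $\rho'=b/(2+b)$. Since $\rho/\rho'=1+1/(1+b)$,
$$E(v)\le(\rho/\rho')^Je^{\beta v/4}\le e\,\varepsilon^{-20}e^{\beta v/4}.$$

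Now replace $e^{\beta v}$ by $E^2$ in (A.2). For $v>h$ we have $\chi<0$, so by estimate 2 the integrand does not decrease. For $v\le h$ we have $e^{\beta v/2}\le1/\varepsilon$, so estimates 1–3 give $|E^2-e^{\beta v}|\le3\varepsilon^5e^{|v|/4}$. The function $\chi\phi^2$ is bounded, so by (A.1) the loss is at most $C\varepsilon^{9/2}$. Hence
$$\int\chi\phi^2E^2\,d\nu\ge2\varepsilon^3.\tag{A.3}$$

*Step 4 (replacing the bump).* First,
$$\int e^{|v|/64}E^2\,d\nu\le C\varepsilon^{-40}.\tag{A.4}$$
On $v\le0$ this follows from estimate 1 and (A.1). On $v\ge0$ it follows from estimate 4, the bound $f(a+v)\le e^{-\beta v}$, and $\beta/2>1/32$.

Let $N=\lceil70\Lambda\rceil$, and let $\phi_N$ be the Taylor polynomial of $\phi$ at $0$ of order $N-1$. Since $\phi$ is the characteristic function of a law on $[-2\omega,2\omega]$,
$$|\phi(v)-\phi_N(v)|\le\frac{(2\omega|v|)^N}{N!}\le2^{-N}e^{|v|/256}.$$
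Thus $|\chi|\,|\phi^2-\phi_N^2|\le C\varepsilon^{48}e^{|v|/64}$. By (A.3) and (A.4), the polynomial $q=\chi\phi_N^2E^2$ satisfies $\int q\,d\nu\ge\varepsilon^3$.

Outside $[-h,h]$ we have $q\le0$, and inside we have $q\le C\varepsilon^{-2}\le\varepsilon^{-3}$. Also $[a-h,a+h]\subseteq[c-\theta,c+\theta]$. So $p(u)=\varepsilon^3q(u-a)$ certifies mass at least $\varepsilon^6$. Its degree is at most $2(J+N)=O((1+\beta)\Lambda)=O(\Lambda^2/\theta)$. ∎

### A.3 Crossing tails (Theorem 4.1, part 1)

Put $\pi=K\eta/(2(1-\eta))\in[\eta,\frac12]$ and $T=\ln(1/\pi)$. Let $\xi$ be a standard exponential variable, and let $U$ be independent and uniform on $[0,1]$. Define two labeled laws in the plane:
$$F:\ (\gamma+U,\ \gamma+T-\xi)\text{ with label }+1,\qquad G:\ (-\gamma-T+\xi,\ -\gamma-U)\text{ with label }-1.$$
If $d>2$, append independent standard Gaussian coordinates. Let $F_0,G_0$ be these laws conditioned on $\xi\le T$, and $F_1,G_1$ the laws conditioned on $\xi>T$. Set
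$$P_1=\tfrac1K\big(F+G_0+(K-2)F_0\big),\qquad P_2=\tfrac1K\big(F_0+G+(K-2)F_0\big).$$

*Both are instances.* Each component is a product of log-concave laws of variance at most $1$. Indeed, $\xi$ conditioned on $[0,t]$ has variance $1-t^2e^{-t}/(1-e^{-t})^2$. Each mean is within $T+1$ of $\pm(\gamma,\gamma,0,\dots,0)$, so its norm is at most $r$. The vector $e_1$ separates $P_1$ with margin $\gamma$, and $e_2$ does so for $P_2$.

*They are indistinguishable.* We have $P_1-P_2=\frac\pi K(F_1+G_0-F_0-G_1)$. By the choice of $\pi$,
$$(1-\eta)P_1+\eta\,\frac{F_0+G_1}2=(1-\eta)P_2+\eta\,\frac{F_1+G_0}2.$$
The adversary can therefore make the sample, and hence the learner's output, have the same law under both instances.

*No classifier fits both.* On the unit square $[\gamma,\gamma+1]\times[-\gamma-1,-\gamma]$, the planar densities of $F$ and $G$ are both at least $\pi e^{-2\gamma-1}$. Their labels are opposite, and their remaining coordinates have the same law. So every classifier $h$, even a randomized one, satisfies
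$$\operatorname{err}_{P_1}(h)+\operatorname{err}_{P_2}(h)\ge\frac\pi Ke^{-2\gamma-1}\ge\frac\eta{2e}e^{-2\gamma}.$$
For one of the two instances, the error is at least half this value with probability at least $1/2$. Finally, $4e<11$. ∎

### A.4 Tails aimed at a simplex (Theorem 4.3, part 1)

Choose unit vectors $v_1,\dots,v_k\in e_d^\perp$ with $\sum_jv_j=0$ and $v_i\cdot v_j=-1/(k-1)$ for $i\ne j$. Define an acute angle $\vartheta$ and numbers $D,H,\pi,T$ by
$$\cos\vartheta=\frac{\gamma+2}{\gamma+3},\quad D=\frac{\gamma+2}{\sin\vartheta},\quad H=\kappa(\gamma+3),\quad\pi=\frac{K\eta}k\in[\eta,\tfrac12],\quad T=\ln\frac1\pi.$$
Note that $D\le(\gamma+3)^{3/2}$.

Let $U$ be uniform on the unit ball of $e_d^\perp$, and let $\xi$ be an independent standard exponential variable. Give the point
$$Dv_j+U+(H+T-\xi)e_d$$
the label $+1$. Let $F_j$ be its law conditioned on $\xi\le H+T+1$. Let $F_j^0$ and $F_j^1$ be $F_j$ conditioned on $\xi\le T$ and on $\xi>T$, respectively. Then $F_j\le F_j^0+\pi F_j^1$ as measures.

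Let $P_0$ be the uniform mixture of $F_1^0,\dots,F_k^0$ and $K-k$ further copies of $F_1^0$. For $1\le i\le k$, obtain $P_i$ by replacing one copy of $F_i^0$ with $F_i$.

*Each $P_i$ is an instance.* Its components are log-concave, with covariance at most $I$ and means of norm at most $D+H+T\le r$. Put $w_i=\sin\vartheta\,v_i+\cos\vartheta\,e_d$. On the support of $F_i$, which contains that of $F_i^0$, we have $w_i\cdot x\ge D\sin\vartheta-2=\gamma$. On the support of $F_j^0$ with $j\ne i$,
$$w_i\cdot x\ge-\frac{\gamma+2}{k-1}-1+\kappa(\gamma+2)=\gamma+1.$$

*They are indistinguishable.* The probability measure
$$Q=\frac1{1+\eta}\Big(P_0+\frac\pi K\sum_{j\le k}F_j^1\Big)$$
dominates $P_i/(1+\eta)\ge(1-\eta)P_i$ for every $i$. So the adversary can produce independent samples from $Q$ under each $P_i$.

*No halfspace fits all.* For any $\hat w\ne0$, some $j$ has $\hat w\cdot v_j\le0$. The cylinder $\{Dv_j+u+te_d:u\in e_d^\perp,\ \|u\|\le1,\ |t|\le1\}$ is symmetric about $Dv_j$, so $\hat w$ mislabels at least half of it. The law $F_j$ dominates $2e^{-(H+T+1)}$ times the uniform law on this cylinder. Since $\kappa\le2$,
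$$\operatorname{err}_{P_j}(\hat w)\ge\frac\pi Ke^{-H-1}\ge e^{-7}\,\frac\eta k\,e^{-\kappa\gamma}.$$
Under the common law of the output, some fixed $j$ has $\hat w\cdot v_j\le0$ with probability at least $1/k$. ∎

### A.5 Prototypes (Lemma 4.6)

Put $\zeta=\frac13\big(\frac{1-\eta}K-\eta\big)>0$ and $\alpha=\eta+2\zeta<\frac12$. Let $S_j$ index the clean examples from component $j$. We claim that with probability at least $1-\delta$, at most $(\alpha-\zeta)n$ examples are corrupted and, for every $j$,
$$|S_j|\ge\alpha n,\qquad\sum_{i\in S_j}(x_i-\mu_j)(x_i-\mu_j)^\top\preceq2nI.\tag{A.5}$$

The counts follow from Hoeffding's inequality. By Fact 2.3 applied to each coordinate, every clean point is within $R_0=\sqrt d\ln(3end/\delta)$ of its component mean, except with probability $\delta/3$. The matrix Chernoff bound (Tropp, 2012), applied to the summands truncated at that radius, fails with probability at most $Kd\,e^{-n/(3R_0^2)}$. So $n=O_{K,\eta}(d\log^3(d/\delta))$ suffices.

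In the fixed-fraction model, take $\alpha=1/(2K)$ and $\zeta=\alpha-\eta$ instead. The same claim holds, because deleting points preserves the matrix inequality.

By (A.5), the points of $S_j$ have empirical covariance at most $(2/\alpha)I$ and empirical mean within $\sqrt{2/\alpha}$ of $\mu_j$. By Fact 2.5, some candidate $\hat\mu$ is within $R=O(\alpha^{-1}\log(1/\alpha))$ of $\mu_j$. The weights $q_i=\alpha n/|S_j|$ on $S_j$ show that $(\hat\mu,y_j)$ is accepted. They do so even with $R+\sqrt2$ in place of $R+2$, so the semidefinite program need only be solved approximately.

Conversely, suppose $(\hat\mu,y)$ is accepted. Clean examples carry weight at least $\zeta n$, so some $S_j$ with $y_j=y$ carries weight at least $\zeta n/K$. Project onto the direction of $\hat\mu-\mu_j$ and use the triangle inequality in the $q$-weighted $\ell_2$ norm on $S_j$:
$$\sqrt{\zeta n/K}\,\|\hat\mu-\mu_j\|\le(R+2)\sqrt n+\sqrt{2n}.$$
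Thus $\|\hat\mu-\mu_j\|\le\Delta_0:=(R+4)\sqrt{K/\zeta}$.

After thinning, distinct prototypes correspond to distinct components, so there are at most $K$. By maximality, each $\mu_j$ is within $R+2\Delta_0$ of a prototype with its label. Take $\Delta=3\Delta_0$. ∎

### A.6 The nearest-prototype rule (Theorem 4.1, part 2)

Assume the conclusion of Lemma 4.6. Fix a component $j$ and a prototype $\hat\mu$ with label $y_j$ within $\Delta$ of $\mu_j$. Every misclassified point of this component lies in
$$A(\hat\mu')=\{x:\ \|x-\hat\mu'\|\le\|x-\hat\mu\|,\ \ y_j\,w^\star\cdot x\ge\gamma\}$$
for some prototype $\hat\mu'$ with label $-y_j$. This set is an intersection of two halfspaces, so it is convex.

Since $\hat\mu'$ is within $\Delta$ of a mean with label $-y_j$, we have $y_j\,w^\star\cdot\hat\mu'\le-\gamma+\Delta$. Every $x\in A(\hat\mu')$ therefore satisfies
$$\|x-\mu_j\|\ge\|x-\hat\mu\|-\Delta\ge\|x-\hat\mu'\|-\Delta\ge2\gamma-2\Delta.$$
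By (2.1) and a union bound over $\hat\mu'$, the error on each component is at most $Ke^{1+2\Delta}e^{-2\gamma}$. ∎

### A.7 Separation (Lemma 4.7)

Scale so that $\gamma'=1$. The set $A=\bigcup_iA_i$ is compact and contains every $z_i$. Suppose that $0\in\operatorname{conv}A$. We show that $\ell\ge d/(d-1)$ and $\ell\ge K/(K-1)$, which contradicts $\ell<\kappa$.

*The bound in terms of $d$.* This is a Carathéodory argument of the kind used to bound the asymmetry of a convex body. Let $t\ge0$ be maximal with $-tz_1\in\operatorname{conv}A$. This point lies in a supporting hyperplane, so it is a convex combination $\sum_{i\le d}\lambda_ix_i$ of $d$ points of $A$. We may assume $\lambda_1\ge1/d$.

Choose $w\in W$ with $w\cdot x_1\ge1$. Every $x\in A$ has $w\cdot x\ge1-\ell$. Hence
$$0\ge-t\,w\cdot z_1\ge1-(1-\lambda_1)\ell\ge1-\frac{d-1}d\,\ell.$$

*The bound in terms of $K$.* Write $0=\sum_{i\le K}\lambda_i\bar x_i$ as a convex combination, where $\bar x_i$ is the mean of a finitely supported random point $X_i\in A_i$. Choose $Y_i\in W$, as a function of $X_i$, with $Y_i\cdot X_i\ge1$. Put
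$$\bar w_i=\mathbb EY_i\in W,\qquad a_i=\lambda_i\ell,\qquad c_i=\lambda_i\|\bar x_i-z_i\|\le a_i,\qquad S=\sum_ic_i\le\ell.$$

Fix $i$ and write $u=\|\bar w_i\|$. We have $\mathbb E\|Y_i-\bar w_i\|^2\le1-u^2$ and $\lambda_i^2\,\mathbb E\|X_i-\bar x_i\|^2\le a_i^2-c_i^2$. Cauchy–Schwarz, applied to the covariance of $Y_i$ and $X_i$, gives
$$\lambda_i\,\bar w_i\cdot\bar x_i\ge\lambda_i-\sqrt{1-u^2}\sqrt{a_i^2-c_i^2}.$$
For $j\ne i$, the inequality $\bar w_i\cdot z_j\ge1$ gives $\lambda_j\,\bar w_i\cdot\bar x_j\ge\lambda_j-uc_j$. Summing over all indices,
$$1\le u(S-c_i)+\sqrt{1-u^2}\sqrt{a_i^2-c_i^2}.$$
A second application of Cauchy–Schwarz yields
$$1\le(S-c_i)^2+a_i^2-c_i^2.\tag{A.6}$$

Put $b=1/(K-1)\le1/3$, and suppose that $\ell<1+b$. Define $t_i=1-(S-c_i)\le1$. We claim that $a_i\ge c_i+bt_i$.

This is clear if $t_i\le0$. If $t_i>0$, then $c_i=S-1+t_i\le b+t_i$, and so
$$2bc_i+b^2t_i+t_i\le2b^2+(1+b)^2t_i\le\tfrac29+\tfrac{16}9=2.$$
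Together with (A.6), this gives $(c_i+bt_i)^2\le c_i^2+t_i(2-t_i)\le a_i^2$, as claimed. Summing the claim over $i$,
$$\ell=\sum_ia_i\ge S+b\big(K-(K-1)S\big)=1+b,$$
contrary to the supposition. Hence $\ell\ge K/(K-1)$.

It follows that $0\notin\operatorname{conv}A$, so some vector $\hat w$ is strictly positive on $A$. The set $A$ is invariant under reflection in $\operatorname{span}\{z_i\}$. Averaging $\hat w$ with its reflection puts it in that span. ∎

### A.8 The optimal halfspace (Theorem 4.3, part 2)

Assume the conclusion of Lemma 4.6. We prove the error bound $e^{2+3\Delta-\kappa\gamma}$, which is trivial unless $\gamma':=\gamma-\Delta>1$.

Let $z_1,\dots,z_K$ be the prototypes multiplied by their labels, with repetitions if there are fewer than $K$. Then $w^\star\in W$. Apply Lemma 4.7 with $\ell=\kappa\gamma'-1$ to obtain $\hat w$.

If a clean example $(x,y)$ is misclassified, then $yx$ lies in the convex set
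$$\{z:\ \hat w\cdot z\le0,\ w^\star\cdot z\ge\gamma\}.$$
This set misses every $A_i$. Since $w^\star\in W$, it is at distance at least $\ell$ from every $z_i$, and hence at least $\ell-\Delta$ from every $y_j\mu_j$. By (2.1), the error is at most $e^{1+\Delta-\ell}\le e^{2+3\Delta-\kappa\gamma}$.

It remains to compute $\hat w$. Let $Z=\operatorname{span}\{z_i\}$. Suppose $x\in A_i$, with $w\cdot x\ge\gamma'$ for some $w\in W$. Rotate the components of $x$ and $w$ in $Z^\perp$ onto one fixed direction. This preserves their norms, their projections onto $Z$, and $\|x-z_i\|$, and it does not decrease $w\cdot x$.

So the condition on $\hat w\in Z$ need only be checked for $x$ and $w$ in a fixed space of dimension at most $K+1$. It is then a first-order formula with $O(K)$ real variables and $O(K)$ inequalities of degree at most two. For fixed $K$, a solution can be found in polynomial time (Basu, Pollack and Roy, 2006). ∎

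### A.9 Small noise rates (Proposition 4.4)

Choose a unit vector $\hat w$ minimizing the number of examples with $y\,\hat w\cdot x<\gamma$. For $w^\star$, only corrupted examples count, and $\eta/(1-\eta)<2\eta$. By uniform convergence for halfspaces, a large enough sample gives $P[y\,\hat w\cdot x<\gamma]\le2\eta$ with probability at least $1-\delta$.

Let $\Phi_j$ be the distribution function of $y_j\,\hat w\cdot x$ under component $j$, and let $m_j$ be its mean. By Fact 2.3,
$$\Phi_j(\gamma)\le2K\eta<1/e\le\Phi_j(m_j),$$
so $m_j>\gamma$. The same fact gives $\Phi_j(0)\le e^{1-m_j}$. If $\Phi_j(0)>0$, the concavity of $\ln\Phi_j$ yields
$$\ln\frac{\Phi_j(\gamma)}{\Phi_j(0)}\ge\frac\gamma{m_j}\ln\frac{\Phi_j(m_j)}{\Phi_j(0)}\ge\frac\gamma{m_j}(m_j-2)\ge\gamma-2.$$
So $\Phi_j(0)\le e^{2-\gamma}\Phi_j(\gamma)$ in every case. Averaging over $j$ bounds the error by $2e^2\eta e^{-\gamma}\le15\eta e^{-\gamma}$. ∎
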